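# ProbCover Against the Random Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

*ProbCover* was designed for the low-budget regime of active learning, where most strategies do no better than random selection. We ask whether it can itself lose to random selection on its own objective, and we characterize the worst case exactly, for every budget. It can lose at every level of coverage. However, it always covers at least $7/8$ of what random selection covers, and this constant cannot be raised to $0.912$. When ProbCover covers a small mass $c$, its largest possible deficit is $\frac14c^2\ln\ln(1/c)+O(c^2)$. When random selection leaves a small mass $\varepsilon$ uncovered, ProbCover can leave $\varepsilon^{1-1/e+o(1)}$, and it may need about $\ln\ln(1/\varepsilon)$ times as many labels to come within a constant factor. Both rates are sharp. The protection at low coverage depends on the pool being the distribution that is covered. Without this property, the comparison is equivalent to the i.i.d. prophet inequality, and the worst ratio is $0.745\ldots$ however small the coverage.

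## 1 Introduction

An active learning (AL) strategy is useful only if it improves on labeling examples at random. With very few labels many strategies do not, a failure known as cold start [8]. Yehuda, Dekel, Hacohen and Weinshall [15] addressed it through covering. They showed that the 1-nearest-neighbor (1-NN) classifier built on a labeled set $L$ satisfies

$$\text{error}\le \Big(1-P\Big(\bigcup_{v\in L}B_\delta(v)\Big)\Big)+\big(1-\pi(\delta)\big),\tag{1}$$

where the *purity* $\pi(\delta)$ is the mass of the points whose $\delta$-ball contains a single class. Their algorithm, ProbCover, repeatedly queries the point whose ball contains the most uncovered points of the unlabeled pool.

ProbCover is motivated by a comparison with random selection, but its guarantee is a comparison with the optimal cover. That guarantee would allow it to cover only $63\%$ of what random points cover. We therefore ask: **can ProbCover lose to random selection on its own objective, and by how much?**

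Let $G_b$ be the coverage of ProbCover with budget $b$, and let $R_b$ be the expected coverage of $b$ random points. In Section 2 we characterize the largest $R_b$ compatible with a given bound $G_b\le c$. The worst case over all budgets is a curve $\Phi(c)$, given by a one-dimensional variational formula. In Section 3 we estimate this curve:

| Regime | Worst case |
|---|---|
| any $c\in(0,1)$ | $c<\Phi(c)\le\frac87c$ |
| low coverage, $c\to0$ | $\Phi(c)=c+\frac14c^2\ln\ln(1/c)+O(c^2)$ |
| high coverage, $c\to1$ | $1-\Phi(c)=(1-c)^{e/(e-1)+o(1)}$ |

The first two rows depend on a feature of ProbCover that general covering problems lack: the same points serve as centers and as targets, and $u$ covers $v$ exactly when $v$ covers $u$. In Section 4 we remove this feature and find the worst case again.

**Relation to prior art.** The best general bound we know of is $G_b\ge(1-(1-1/b)^b)R_b$, which follows from the greedy guarantee of Nemhauser, Wolsey and Fisher [14]. That guarantee is the one used for ProbCover and for its successor MaxHerding [2]. Comparisons with random selection in this line of work are empirical [2, 7, 15].

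The classical averaging argument for dominating sets [1, Chapter 1] gives $G_b\ge R_b$ when all balls have equal mass. Chappell, Gimbel and Hartman [5] compare greedy domination with the integral and fractional optima. Closest to our question, Balkanski, Chatzitheodorou and Sentenac [3, Lemma 2] prove that on left-regular random set systems, greedy is in expectation at least as good as a selection fixed in advance. Our results concern arbitrary pools.

The constant $0.745$ comes from optimal stopping [6, 9, 11], where a $\log\log$ overhead was found by Brustle, Correa, Dütting and Verdugo [4]. To our knowledge, the correspondence with greedy and random covering is new. We also use three standard devices: weak majorization [13], decoy sets that steer a greedy algorithm [10], and the representation of a graph by equal balls [12].

**Summary of contribution**

(i) Characterize, for every budget, the worst case of ProbCover against random selection.

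(ii) Raise the guarantee against random selection from $1-1/e$ to $7/8$, and obtain sharp laws at low and high coverage.

(iii) Show that when the pool and the target distribution may differ, the comparison is exactly the i.i.d. prophet inequality.

## 2 Theoretical Analysis

Random selection benefits from points that have many neighbors. If ProbCover advances slowly, the uncovered points cannot have many neighbors, and in Section 2.1 we turn this observation into a bound. In Section 2.2 we show that the bound is the best possible. In Section 2.3 we take the worst case over budgets and return to the classification error.

### 2.1 Bounding the Random Baseline

**Notations.** Let $X$ be a pool of $m$ points in a Euclidean space, let $P$ be the uniform distribution on $X$, and fix $\delta>0$. Write $p(u)=P(B_\delta(u))$. ProbCover starts with no labels and breaks ties arbitrarily. Let $U_t$ be the uncovered set after $t$ queries, and let $G_t=1-P(U_t)$. The gains

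$$a_t=G_{t+1}-G_t=\max_{v\in X}P(B_\delta(v)\cap U_t)$$

are non-increasing, and $a_0=\max p$. Random selection draws $b$ independent points from $P$, so

$$R_b=\int\big[1-(1-p)^b\big]\,dP .$$

Let $p^*$ be the non-increasing, right-continuous rearrangement of $p$ on $[0,1)$, and put $F(y)=\int_y^1p^*$. Then $F$ is convex, $F(1)=0$, and $F(G_t)\le\int_{U_t}p\,dP$.

**Definition 2.1.** A *gain sequence* is a positive, non-increasing, eventually geometric sequence $\gamma=(\gamma_t)_{t\ge0}$ with sum $1$. We associate with it

$$y_t=\sum_{j<t}\gamma_j,\qquad \kappa_t=1-\frac{\gamma_{t+1}}{\gamma_t},\qquad p_t=\gamma_t+y_t\kappa_t,\qquad E_t=\sum_{j\ge t}\gamma_jp_j .$$

We call $[y_t,y_{t+1})$ its $t$-th *block*. The sequence is *log-convex* if $\kappa_t$ is non-increasing.

Note that $p_0=\gamma_0$ and $0<p_t\le y_{t+1}<1$. Direct substitution and telescoping give

$$p_t-p_{t-1}=y_t(\kappa_t-\kappa_{t-1}),\qquad E_t=y_t\gamma_t+\sum_{j\ge t}\gamma_j(\gamma_j+\gamma_{j+1}).\tag{2}$$

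In particular, $\gamma$ is log-convex if and only if $p_t$ is non-increasing.

**Lemma 1.** Suppose that $G_b<1$. There are an index $z<b$, a number $\beta\in(0,a_0]$ and a gain sequence such that $y_b\le G_b$, $\gamma_t=\beta(1-y_t)$ for $t\ge z$, and

$$\gamma_0\ge a_0,\qquad \bar F(y_t)\le E_t\quad\text{for all }t\ge1,\tag{3}$$

where $\bar F(y)=\max\{F(y),\beta(1-y)\}$.

*Proof.* Choose $z\in\{0,\dots,b-1\}$ minimizing $a_z/(1-G_z)$, and let $\beta$ be the minimum. Then $0<\beta\le a_0<1$. Put $\gamma_t=a_t$ for $t\le z$, and $\gamma_t=a_z(1-\beta)^{t-z}$ for $t\ge z$. This is a gain sequence. By the choice of $z$,

$$1-G_b\le(1-G_z)(1-\beta)^{b-z}=1-y_b .$$

Moreover $\gamma_t\ge\beta(1-y_t)$ for all $t$, with equality for $t\ge z$. By (2),

$$E_t\ge\beta y_t(1-y_t)+\beta\sum_{j\ge t}\big[(1-y_j)^2-(1-y_{j+1})^2\big]=\beta(1-y_t),$$

again with equality for $t\ge z$.

It remains to show that $F(y_t)\le E_t$. Let $W(A,B)$ be the $P\otimes P$ mass of the pairs in $A\times B$ at distance at most $\delta$. The greedy rule gives $W(A,U_j)\le P(A)a_j$ for every $A\subseteq X$. Put $D_j=U_j\setminus U_{j+1}$. Since $W$ is symmetric,

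$$W(U_j,U_j)-W(U_{j+1},U_{j+1})=W(D_j,U_j)+W(D_j,U_{j+1})\le a_j(a_j+a_{j+1}).$$

Also $W(U_z,U_z)\le(1-y_z)\gamma_z=E_z-y_z\gamma_z$. Summing and using (2), we obtain for $t\le z$

$$F(y_t)\le W(X,U_t)\le y_t\gamma_t+W(U_t,U_t)\le E_t .$$

In particular $F(y_z)\le\beta(1-y_z)$. Convexity and $F(1)=0$ extend this inequality to all $y\ge y_z$, which settles $t>z$. ∎

**Lemma 2.** The sequence in Lemma 1 can be chosen log-convex, with $\bar F(y_t)\le E_t$ for $t=0$ as well.

*Proof.* The function $\bar F$ is convex and $a_0$-Lipschitz. Hence (3) always implies

$$\bar F(0)\le\bar F(y_1)+a_0\gamma_0\le E_1+\gamma_0p_0=E_0 .$$

Consider the gain sequences that satisfy (3) and agree with the sequence of Lemma 1 from index $z$ on. They share the same $y_b$ and form a nonempty compact set. Choose one that maximizes $y_1+\dots+y_z$.

For $t\ge z$ we have $p_t=\beta$. If $z\ge1$, then $E_{z-1}\ge\beta(1-y_{z-1})$ and $E_z=\beta(1-y_z)$ give $p_{z-1}\ge\beta$. So if the sequence is not log-convex, then $\kappa_t>\kappa_{t-1}$ for some $1\le t<z$. In particular $\gamma_t>\gamma_{t+1}$.

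Let $i\le t-1$ be the first index with $\gamma_i=\gamma_{t-1}$. Move a small amount of mass from $\gamma_t$ to $\gamma_i$. The result is a gain sequence, $\gamma_0$ does not decrease, and $y_1+\dots+y_z$ increases. We reach a contradiction by checking that $\bar F(y_j)\le E_j$ still holds for every $j\ge1$.

- For $j>t$, neither $y_j$ nor $E_j$ changes.
- For $i<j\le t$, the inequality was strict. Indeed $\kappa_i\le\dots\le\kappa_{t-1}<\kappa_t$, so $p_i\le\dots\le p_{t-1}<p_t$. The polygon through the points $(y_j,E_j)$, $i\le j\le t+1$, has slopes $-p_j$, and is therefore concave and not linear. Its interior vertices lie strictly above its chord, while $\bar F$ lies on or below that chord.
- For $1\le j\le i$, the value $y_j$ does not change. By (2), the derivative of $E_j$ in the amount moved is at least
$$(\gamma_{i-1}+2\gamma_i+\gamma_{i+1})-(\gamma_{t-1}+2\gamma_t+\gamma_{t+1})>0 .$$
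For $j=i$ this uses $y_i\ge\gamma_{i-1}$. ∎

**Definition 2.2.** For a gain sequence, let $\rho_b(\gamma)=\sum_t\gamma_t[1-(1-p_t)^b]$. For $0<c<1$, let

$$\Phi_b(c)=\sup\{\rho_b(\gamma):\ \gamma\text{ is log-convex and }y_b\le c\},$$

and put $\Phi_b(1)=1$.

**Corollary 1.** $R_b\le\Phi_b(G_b)$.

*Proof.* Assume that $G_b<1$ and take $\gamma$ from Lemma 2. Let $\bar p$ equal $p_t$ on the $t$-th block, and let $\phi(u)=1-(1-u)^b$. By concavity,

$$R_b=\int_0^1\phi(p^*)\le\rho_b(\gamma)+\int_0^1\phi'(\bar p)\,(p^*-\bar p).$$

The step function $\phi'(\bar p)$ is nonnegative and non-decreasing, so it is a nonnegative combination of indicators of intervals $[y_t,1)$. On each of them, $p^*-\bar p$ has integral $F(y_t)-E_t\le0$. ∎

### 2.2 The Bound Is Sharp

**Lemma 3.** Let $\gamma$ be a log-convex gain sequence, $T$ a positive integer, and $\eta>0$. There are a pool and a radius such that

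$$|G_t-y_t|\le\eta,\qquad |R_t-\rho_t(\gamma)|\le\eta\qquad(1\le t\le T).$$

On this pool ProbCover meets no ties in its first $T$ steps, and $a_0>\dots>a_T$.

The pool is a random graph with a few added hubs. The hubs steer ProbCover, and they are too few to affect random selection. The proof is in App. A. Together with Corollary 1, it gives the worst case for each budget.

**Theorem 1.** Every pool, radius and budget satisfy $R_b\le\Phi_b(G_b)$. Conversely, for every $b$, $c\in(0,1)$ and $\eta>0$, some pool and radius satisfy $G_b\le c+\eta$ and $R_b\ge\Phi_b(c)-\eta$.

### 2.3 The Worst Case over All Budgets

**Definition 2.3.** A *profile* is a positive, non-increasing function $k$ on $[0,1)$ with finitely many steps. Its *gain*, *degree* and *random coverage* are

$$g(y)=\int_y^1k,\qquad q(s)=g(s)+sk(s)=\int_0^1k(\max\{s,s'\})\,ds',\qquad \rho(k)=\int_0^1\big(1-e^{-q}\big).$$

For $0<c<1$ we define

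$$\Phi(c)=\sup\Big\{\rho(k):\ \int_0^c\frac{dy}{g(y)}\ge1\Big\}.\tag{4}$$

The integral in (4) plays the role of the fraction of its budget that ProbCover spends to reach coverage $c$.

**Lemma 4.**

(a) For every log-convex $\gamma$ and every $b$, some profile satisfies $\int_0^{y_b}dy/g\ge1$ and $\rho(k)\ge\rho_b(\gamma)$.

(b) For every profile there are log-convex sequences, one for each large $b$, such that $\rho_b(\gamma)\to\rho(k)$ and $y_{\lfloor\theta b\rfloor}\to Y(\theta)$ for every $\theta>0$. Here $Y(\theta)$ is defined by $\int_0^{Y(\theta)}dy/g=\theta$.

*Proof.* (a) Let $\kappa(s)=\kappa_t$ on the $t$-th block, and take $k=-b\ln(1-\kappa)$. This is a profile, because $\kappa_t$ is non-increasing and eventually a positive constant. The function $h(y)=\int_y^1\kappa$ is linear on each block, and $h(y_t)=\gamma_t$. Thus for $s$ in the $t$-th block,

$$\int_0^1\kappa(\max\{s,s'\})\,ds'=y_t\kappa_t+\gamma_t=p_t.\tag{5}$$

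Jensen's inequality gives $q(s)\ge-b\ln(1-p_t)$, and hence $\rho(k)\ge\rho_b(\gamma)$.

The numbers $\ell_t=-\ln(1-\kappa_t)/\kappa_t$ are non-increasing, so $g\le b\ell_th$ on the $t$-th block. The integral of $1/h$ over this block is $\ln(\gamma_t/\gamma_{t+1})/\kappa_t=\ell_t$. Each block therefore contributes at least $1/b$ to $\int dy/g$.

(b) For $b>k(0)$, put $y_0=0$, $\gamma_t=g(y_t)/b$ and $y_{t+1}=y_t+\gamma_t$. Then $y_t$ increases to $1$, and $\kappa_t$ is the average of $k/b$ over the $t$-th block. So $\gamma$ is a log-convex gain sequence. We have $bp_t=q$ on every block on which $k$ is constant, and the remaining blocks have total length $O(1/b)$. Hence $\rho_b(\gamma)\to\rho(k)$. Finally, $(y_t)$ is the Euler scheme with step $1/b$ for $Y'=g(Y)$, and it converges because $g$ is Lipschitz. ∎

**Theorem 2.** For every $c\in(0,1)$, $\ \sup_b\Phi_b(c)=\lim_{b\to\infty}\Phi_b(c)=\Phi(c)$.

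*Proof.* Lemma 4(a) gives $\Phi_b\le\Phi$. If $k$ is feasible in (4), then $(1-\eta)k$ has $Y(1)<c$, so Lemma 4(b) gives $\liminf_b\Phi_b(c)\ge\rho((1-\eta)k)$. Now let $\eta\to0$. ∎

Since (1) is only an upper bound, a loss in coverage might conceivably be harmless. In the worst case all of it becomes classification error.

**Corollary 2.** Let $c\in(0,1)$, $\eta>0$ and $K\ge2$. There are a budget, a radius and a pool with $K$ balanced classes such that $\pi(\delta)=1$ on the pool, and

- the 1-NN error of ProbCover is at least $1-c-\eta$;
- the expected 1-NN error of random selection is at most $1-\Phi(c)+\eta$.

The proof is in App. A.

## 3 The Low and High Budget Regimes

We now estimate $\Phi$. We measure the size of a budget by the coverage that it buys. The upper bounds are proved here, and the matching asymptotic examples are deferred to App. B.

### 3.1 A Bound for Every Budget

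Let $H(w)=w(1-\ln w)$, with $H(0)=0$. The tangents of the exponential give

$$e^{-x}\ge H(w)-wx\qquad(w\ge0).\tag{6}$$

**Lemma 5.** Let $k$ be a profile with $\int_0^cdy/g=1$, and put $r=g(c)$. Then $r\le c$, and every bounded measurable $w\ge0$ on $[0,c]$ satisfies

$$\rho(k)-c\le\int_0^c\Big[\frac rg-H(w)+w\,(g+sk)\Big]ds-r+(1-c)\big(1-e^{-r/(1-c)}\big).\tag{7}$$

*Proof.* On $[0,c]$ we have $g\ge r$, so $1\le c/r$. Since $q\le k$, we have $\int_c^1q\le r$. By Jensen's inequality, $[c,1]$ contributes to $\rho(k)$ at most the last term of (7). On $[0,c]$ apply (6) with $x=q=g+sk$, and add $\int_0^c(r/g)\,ds-r=0$. ∎

A profile that is feasible in (4) satisfies the hypothesis of Lemma 5 at some $c'\le c$. The upper bounds in Theorems 3 and 4 are increasing in $c$, so it suffices to prove them under that hypothesis.

**Theorem 3.** For all $c\in(0,1)$ we have $c<\Phi(c)\le\frac87c$. Moreover $\Phi(0.616)>0.6758$. Consequently

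$$G_b\ge\tfrac78R_b$$

for every pool, radius and budget, and $7/8$ cannot be replaced by $0.912$.

*Proof.* *Upper bound.* In (7) take $w=v^2$, where $v=0.8\,r/g\in(0,0.8]$. Then $w(g+sk)=0.64\,r^2(s/g)'$, whose integral over $[0,c]$ is $0.64\,rc$. The rest of the integrand is

$$f(v)=1.25v-v^2(1-2\ln v).$$

The derivative $f'(v)=1.25+4v\ln v$ is convex and positive near $0$. So the maximum of $f$ is at $0.8$ or at the first zero $v_0$ of $f'$. We have $f(0.8)<0.075$. Also $f'(0.187)<0$, so $v_0<0.187$ and $f(v_0)=0.625v_0-v_0^2<0.082$.

Bound the last term of (7) by (6) with $w=1-0.64c$. The terms in $r$ cancel, leaving

$$\rho(k)-c\le0.082\,c+(1-c)\big[1-H(1-0.64c)\big].$$

Now $1-H(1-u)=\sum_{n\ge2}\frac{u^n}{n(n-1)}$ and $1-H(0.36)<0.2728$. Hence the bracket is at most $0.2048c^2+0.068c^3$. The cubic $c(1-c)(0.2048+0.068c)$ has its maximum on $[0,1]$ at $c=0.535\ldots$, where it is below $0.0602$. Thus $\rho(k)\le1.1422\,c<\frac87c$.

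*A loss at every level.* Fix $z\in(0,c)$ and a large $M$. Define $\beta$ by $(1-z)e^{-\beta(1-z/M)}=1-c$. Let $k=\beta+(M-\beta)/z$ on $[0,z)$ and $k=\beta$ on $[z,1)$. The degree is $M$ on the first step and $\beta$ on the second. Since $g\le M$,

$$\int_0^c\frac{dy}g\ge\frac zM+\frac1\beta\ln\frac{1-z}{1-c}=1 .$$

As $M\to\infty$, $\beta$ tends to a positive limit. Hence $1-\rho(k)=ze^{-M}+(1-c)e^{-\beta z/M}<1-c$ for large $M$.

*An explicit example.* Let $k$ equal $8.5$, $3.5$ and $0.5$ on $[0,0.4)$, $[0.4,0.5)$ and $[0.5,1)$. The degrees are $4$, $2$ and $\frac12$, and

$$\int_0^{0.616}\frac{dy}g=\frac{\ln(20/3)}{8.5}+\frac{\ln2.4}{3.5}+2\ln\frac{0.5}{0.384}>1.001,$$

$$\rho(k)=1-0.4e^{-4}-0.1e^{-2}-0.5e^{-1/2}>0.6758 .$$

The statements about pools follow from Theorems 1 and 2, since $0.616/0.6758<0.912$. ∎

By Corollary 2, this example gives a perfectly pure data set on which ProbCover misclassifies more than $38\%$ of the points. With the same budget, random selection misclassifies less than $33\%$ in expectation.

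### 3.2 Low Budget

**Theorem 4.** For all $c\in(0,1)$,

$$\Phi(c)\le c+\tfrac14c^2\ln\ln(e/c)+2c^2 .$$

As $c\to0$, $\ \Phi(c)=c+\frac14c^2\ln\ln(1/c)+O(c^2)$.

*Proof.* In (7), the last two terms have a nonpositive sum. Take

$$w=\frac{r/g}{1+\ln(g/r)}\quad\text{where }g\le1,\qquad w=0\quad\text{where }g>1 .$$

Where $g\le1$ we have $w\le r/g$, so $H(w)\ge r/g$ and $wg\le r$. Thus $r/g-H(w)+wg\le r$ in both cases, and

$$\rho(k)-c\le rc+\int_0^cw\,s\,k\,ds .$$

Since $g$ decreases, $1=\int_0^cdy/g\le s/g(s)+(c-s)/r$. This gives $s\le c-r+cr/g(s)$. Changing variables by $k\,ds=-dg$,

$$\int_0^cw\,s\,k\,ds\le\int_r^1\frac{r/g}{1+\ln(g/r)}\Big(c-r+\frac{cr}g\Big)dg\le r(c-r)\ln\ln\frac er+cr .$$

Finally, $\ln\ln(e/r)\le\ln\ln(e/c)+\ln(c/r)\le\ln\ln(e/c)+(c-r)/r$. Therefore

$$\rho(k)-c\le r(c-r)\ln\ln\frac ec+(c-r)^2+2cr\le\frac{c^2}4\ln\ln\frac ec+2c^2 .$$

The matching lower bound is in App. B.1. ∎

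In particular $R_b\le(1+o(1))G_b$ as $G_b\to0$, uniformly over pools, radii and budgets. In terms of coverage, ProbCover has no cold start to first order.

**Sampling without replacement.** Let $R'_b$ be the expected coverage of a uniformly random $b$-subset of the pool. Then $R_b=\mathbb E R'_J$, where $J$ is the number of distinct points among $b$ draws. By submodularity $R'_j$ is concave in $j$, and $\mathbb EJ\ge b-\binom b2/m$. Hence $R_b\le R'_b\le(1+b/m)R_b$. Since $b/m\le G_b$, the asymptotic law of Theorem 4 holds for this baseline too.

### 3.3 High Budget

Near full coverage, the relevant quantity is the uncovered mass. Its logarithm turns out to obey the recursion that [14] established for the coverage itself.

**Theorem 5.** Let $\varepsilon=1-R_b$. For every $t\ge1$,

$$1-G_t\le\varepsilon^{\,1-(1-1/b)^t}.$$

Thus $1-G_b\le\varepsilon^{1-1/e}$. If $0<\varepsilon<1/e$, then also $1-G_t\le e\,\varepsilon$ for all $t\ge b\ln\ln(1/\varepsilon)$. Both consequences are sharp:

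(a) As $c\to1$, $\ 1-\Phi(c)=(1-c)^{e/(e-1)+o(1)}$.

(b) For every $C\ge1$ there is a $C'$ with the following property. For every small $\varepsilon$, some pool, radius and budget satisfy $1-R_b\le\varepsilon$, while $1-G_t>C\varepsilon$ for all $t\le b\,(\ln\ln(1/\varepsilon)-C')$.

*Proof.* Put $u_t=1-G_t$, and assume that $u_t>0$. Let $\mu$ be the mean of $p$ on $U_t$. The average gain of a pool point is $u_t\mu$, so $u_{t+1}\le u_t(1-\mu)$. By Jensen's inequality,

$$\varepsilon\ge\int_{U_t}(1-p)^b\,dP\ge u_t(1-\mu)^b .$$

Hence $u_{t+1}\le u_t^{1-1/b}\varepsilon^{1/b}$, and the bound follows by induction from $u_0=1$. By Theorems 1 and 2, it implies $1-\Phi(c)\ge(1-c)^{e/(e-1)}$. The examples for (a) and (b) are in App. B.2. ∎

## 4 When the Pool Is Not the Target

The Max Probability Cover problem of [15] allows a target distribution $P$ that is unrelated to the pool $X$. In this section, the greedy rule maximizes the newly covered $P$-mass, and random selection is uniform on $X$. Accordingly, $p(u)$ now denotes the fraction of the pool within distance $\delta$ of $u$, and $p^*$ is its rearrangement under $P$.

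Let $Z,Z_1,Z_2,\dots$ be i.i.d. with values in $[0,1]$. A *prophet* who sees $t$ of them earns $M_t=\mathbb E\max_{i\le t}Z_i$. A *gambler* who sees them one at a time and stops optimally earns $V_t$, where $V_0=0$ and $V_{t+1}=\mathbb E\max\{Z,V_t\}$.

**Theorem 6.** For every target, pool and radius, there is a $Z$ such that $R_t=M_t$ and $G_t\ge V_t$ for all $t\ge1$. Conversely, for every $Z$, $T$ and $\eta>0$, some target, pool and radius satisfy $|R_t-M_t|\le\eta$ and $|G_t-V_t|\le\eta$ for $1\le t\le T$.

*Proof.* Define $Z$ by $\Pr(Z>s)=p^*(s)$ for $0\le s<1$. Then $M_t=\int_0^1[1-(1-p^*)^t]=R_t$. The greedy gain is at least the average gain $\int_{U_t}p\,dP$, so

$$G_{t+1}\ge G_t+\int_{G_t}^1p^*=\mathbb E\max\{Z,G_t\}.$$

The right side is monotone in $G_t$, so $G_t\ge V_t$ by induction. The converse is in App. A. ∎

The i.i.d. prophet inequality [6, 9, 11] states that the infimum of $V_t/M_t$, over all $t$ and all nonzero $Z$, is $1/\alpha=0.745\ldots$, where $\alpha$ solves $\int_0^1\frac{dw}{H(w)+\alpha-1}=1$. The ratio does not change when $Z$ is multiplied by a small constant. We obtain the following.

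**Corollary 3.** For every $c>0$, the infimum of $G_b/R_b$ over all targets, pools, radii and budgets with $0<G_b\le c$ is $1/\alpha=0.745\ldots$

Thus greedy covering of a shifted target can lose a quarter of the random baseline at arbitrarily low coverage. Theorems 3 and 4 both fail in this setting.

## 5 Summary and Discussion

We characterized how far ProbCover can fall behind random selection. The deficit is of second order at low coverage, up to a $\ln\ln$ factor, and it never exceeds one eighth of the baseline. Near full coverage, however, ProbCover can leave polynomially more mass uncovered. This agrees with the experiments of [15], where the method is strongest at low budgets. The last weakness is due to the greedy rule. Concatenating optimal covers of sizes $1,2,4,\dots$ gives a single query order that reaches $R_b$ within $4b$ labels, for every $b$.

Our guarantees concern coverage, and hence the bound (1), rather than the error itself. Our examples use a dimension that grows with the pool. Three questions remain: (i) the numerical value of $\inf_c c/\Phi(c)$, which we locate only between $0.875$ and $0.912$; (ii) the worst case in a fixed dimension; (iii) the analogous curve for the soft coverage of [2].

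## References

[1] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[2] W. Bae, J. Noh and D. J. Sutherland. Generalized coverage for more robust low-budget active learning. *ECCV*, 2024.

[3] E. Balkanski, J. Chatzitheodorou and F. Sentenac. On the average-case performance of greedy for maximum coverage. *ICALP*, 2026. arXiv:2604.24884.

[4] J. Brustle, J. Correa, P. Dütting and V. Verdugo. The competition complexity of dynamic pricing. *Mathematics of Operations Research* 49, 2024.

[5] G. Chappell, J. Gimbel and C. Hartman. Approximations of the domination number of a graph. arXiv:1701.05961, 2017.

[6] J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk and T. Vredeveld. Posted price mechanisms and optimal threshold strategies for random arrivals. *Mathematics of Operations Research* 46, 2021.

[7] F. Equilbey. Does coverage explain core-set active learning? Mean, max, and the choice of distance. arXiv:2611.30450, 2026.

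[8] G. Hacohen, A. Dekel and D. Weinshall. Active learning on a budget: opposite strategies suit high and low budgets. *ICML*, 2022.

[9] T. P. Hill and R. P. Kertz. Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Annals of Probability* 10, 1982.

[10] D. S. Hochbaum and A. Pathria. Analysis of the greedy approach in problems of maximum $k$-coverage. *Naval Research Logistics* 45, 1998.

[11] R. P. Kertz. Stop rule and supremum expectations of i.i.d. random variables: a complete comparison by conjugate duality. *Journal of Multivariate Analysis* 19, 1986.

[12] H. Maehara. Space graphs and sphericity. *Discrete Applied Mathematics* 7, 1984.

[13] A. W. Marshall, I. Olkin and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.

[14] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.

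[15] O. Yehuda, A. Dekel, G. Hacohen and D. Weinshall. Active learning through a covering lens. *NeurIPS*, 2022. arXiv:2205.11320.

# Appendix

## A Constructing the Pools

**From graphs to points.** Let $A$ be a symmetric $m\times m$ matrix with zero diagonal and entries in $\{0,1,2\}$. The matrix $I+A/(2m)$ is diagonally dominant, so it is the Gram matrix of unit vectors $v_1,\dots,v_m$. For $i\ne j$,

$$\|v_i-v_j\|^2=2-A_{ij}/m .$$

With $\delta^2=2-\frac3{2m}$, two distinct points are within distance $\delta$ exactly when $A_{ij}=2$. It therefore suffices to construct graphs.

**Proof of Lemma 3.** Let $\kappa(s)=\kappa_t$ on the $t$-th block. This function is positive and non-increasing, and $\int_{y_t}^1\kappa=\gamma_t$. In particular $\gamma$ is strictly decreasing. Put $y'_t=y_t+t\zeta$, where $\zeta>0$ is so small that $T\zeta<\eta$ and $y'_{T+1}<1$.

Take $N$ ordinary vertices at positions $0,\frac1N,\dots,\frac{N-1}N$. Join positions $s\ne s'$ independently with probability $\kappa(\max\{s,s'\})$. Add hubs $0,\dots,T$, and join hub $t$ to exactly the ordinary vertices in $[y'_t,y'_{t+1})$.

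For each ordinary vertex and each $t\le T$, count its ordinary neighbors in $[y'_t,1)$. By Hoeffding's inequality and a union bound, for large $N$ there is an outcome in which all these counts are within $N^{2/3}$ of their means. Fix such an outcome, and let $N\to\infty$.

By (5), an ordinary vertex in the $t$-th block has $p=p_t+o(1)$, uniformly. The hubs have total mass $o(1)$. Hence $R_t=\rho_t(\gamma)+o(1)$.

Suppose that ProbCover has chosen hubs $0,\dots,t-1$, where $t\le T$. Hub $j\ge t$ has gain $\gamma_j+\zeta+o(1)$. An ordinary vertex at $s$ has gain

$$\int_{y'_t}^1\kappa(\max\{s,s'\})\,ds'+o(1)\le\gamma_t+o(1).$$

So hub $t$ is the unique best choice. By induction, $a_t=\gamma_t+\zeta+o(1)$ and $G_t=y'_t+o(1)$ for all $t\le T$. ∎

**Proof of Corollary 2.** By Theorem 2 and Lemma 3 with $T=b$, there are $b\ge2/\eta$ and a graph with

$$G_b\le c+\eta,\qquad R_b\ge\Phi(c)-\eta/2,\qquad a_0>\dots>a_b .$$

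Take $K$ disjoint copies, one for each class, and use the budget $Kb$. Put $A_{ij}=2$ on edges, $A_{ij}=1$ between different copies, and $A_{ij}=0$ otherwise. Each ball meets only one copy, so $\pi(\delta)=1$.

Since the gains strictly decrease, ProbCover makes exactly $b$ queries in each copy. An uncovered point is closer to the labeled points of the other classes than to those of its own. It is therefore misclassified, and the error is at least $1-G_b$.

By (1), the expected error of random selection is at most

$$\int(1-p/K)^{Kb}\,dP\le\int e^{-bp}\,dP\le1-R_b+\frac1b ,$$

where $p$ and $P$ refer to one copy. The last step uses $(1-p)^be^{bp}\ge(1-p^2)^b\ge1-bp^2$ and $bp^2e^{-bp}\le1/b$. ∎

**Proof of the converse in Theorem 6.** Both $V_t$ and $M_t$ are continuous under $L^1$ perturbations of $Z$, so we may assume that $Z$ has a positive density on $[0,1]$. Then $V_t<1$, and the increments $V_{t+1}-V_t=\int_{V_t}^1\Pr(Z>s)\,ds$ strictly decrease.

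Let $P$ be uniform on $N$ target vertices at positions $0,\frac1N,\dots,\frac{N-1}N$. The pool consists of $N$ further ordinary vertices and hubs $0,\dots,T$. Join each ordinary vertex to the target at $s$ independently with probability $\Pr(Z>s)$. For a small $\zeta>0$, join hub $t$ to the targets in $[V_t+t\zeta,\ V_{t+1}+(t+1)\zeta)$.

As before, some outcome has all the relevant counts within $N^{2/3}$ of their means. The target at $s$ then has $p=\Pr(Z>s)+o(1)$, so $R_t=M_t+o(1)$. After hubs $0,\dots,t-1$ are chosen, an ordinary vertex gains at most $V_{t+1}-V_t+o(1)$, and hub $j\ge t$ gains $V_{j+1}-V_j+\zeta+o(1)$. So the hubs are chosen in order, and $G_t=V_t+t\zeta+o(1)$. ∎

## B Constructing the Profiles

It is easier to prescribe the degree $q$ than the profile $k$. For a positive non-increasing function $q$ with finitely many steps, put

$$g(y)=y\int_y^1\frac{q(s)}{s^2}\,ds,\qquad\text{so that}\qquad g(y)\le(1-y)\,q(y).\tag{8}$$

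Then $g(1)=0$, $g$ is linear on each step, and $g-yg'=q$. The function $k=-g'=(q-g)/y$ is positive and jumps down where $q$ does. It is therefore a profile with gain $g$ and degree $q$.

More generally, let $q$ be non-increasing, bounded away from $0$, and possibly infinite. Approximating $q$ from below by step functions only decreases $g$, and the random coverages converge. So any such $q$, with $g$ given by (8), may be used for lower bounds in (4).

Both constructions use the function

$$\xi(\sigma)=\begin{cases}1,&0\le\sigma\le e,\\ \ln\sigma+2\ln\ln\sigma,&\sigma\ge e.\end{cases}$$

It satisfies $\int_0^\infty e^{-\xi}=2$. Since $\frac1{u+2\ln u}\ge\frac1u-\frac{2\ln u}{u^2}$ for $u\ge1$, it also satisfies

$$\int_{e^\lambda}^{e^\Lambda}\frac{d\sigma}{\sigma\xi(\sigma)}\ge\ln\frac\Lambda\lambda-\frac{2(1+\ln\lambda)}\lambda\qquad(1\le\lambda\le\Lambda).\tag{9}$$

### B.1 Low Budget

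For sufficiently small $c$, put

$$\beta=\frac c2,\quad s_0=\beta(1-\sqrt c),\quad S=\frac1{\sqrt c},\quad\tau=s_0(\ln\ln S-3),\quad z=\beta(1+\tau).$$

Then $0<\tau<1$, and the layer $[z-s_0\beta S,\ z)$ lies in $[s_0,c)$. Let $q=\infty$ to the left of the layer, and $q=\beta$ on $[z,1)$. Inside the layer, let

$$q(z-s_0\beta\sigma)=\beta+\xi(\sigma),\qquad0<\sigma\le S .$$

For $y=z-s_0\beta\sigma$ in the layer and $s\ge y$, we have $y/s^2\le1/s_0$. So (8) gives $g(y)\le\beta(1+\sigma\xi(\sigma))$. By (9) with $\lambda=1$, the layer contributes to $\int dy/g$ at least

$$s_0\int_e^S\frac{d\sigma}{1+\sigma\xi(\sigma)}\ge s_0\int_e^S\Big(\frac1{\sigma\xi(\sigma)}-\frac1{\sigma^2}\Big)d\sigma\ge\tau .$$

On $[z,c]$ we have $g\le\beta$, which contributes at least $(c-z)/\beta=1-\tau$. Thus $q$ is feasible, and

$$\Phi(c)\ge z-2s_0\beta+(1-z)(1-e^{-\beta})=c+\beta\tau-O(c^2)=c+\tfrac14c^2\ln\ln\tfrac1c-O(c^2).$$

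This completes the proof of Theorem 4. ∎

### B.2 High Budget

Take $q(s)=\xi\big((1-s)e^\Lambda\big)$, so that $\int_0^1e^{-q}\le2e^{-\Lambda}$. If $1-c=e^{\lambda-\Lambda}$ with $1\le\lambda<\Lambda$, then (8) and (9) give

$$\int_0^c\frac{dy}g\ge\ln\frac\Lambda\lambda-\frac{2(1+\ln\lambda)}\lambda.\tag{10}$$

*Theorem 5(a).* Fix $\omega>e$ and take $\Lambda=\omega\lambda$. As $c\to1$ we have $\lambda\to\infty$, so the right side of (10) eventually exceeds $1$. Then

$$1-\Phi(c)\le2e^{-\Lambda}=2(1-c)^{\omega/(\omega-1)} .$$

Since $\omega>e$ was arbitrary, (a) follows.

*Theorem 5(b).* Take $e^{\Lambda}=3/\varepsilon$ and $e^\lambda=6C$, so that $1-c=2C\varepsilon$. Replace $q$ by a positive non-increasing step function below it that still has $\int_0^1e^{-q}<\varepsilon$. By (10), its profile satisfies $Y(\theta)\le1-2C\varepsilon$ for

$$\theta=\ln\ln(1/\varepsilon)-\ln\ln(6C)-2 .$$

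Apply Lemma 4(b) with a large $b$. Then apply Lemma 3 with $T\ge\max\{b,\theta b\}$ and a small $\eta$. The resulting pool has $1-R_b\le\varepsilon$ and $1-G_{\lfloor\theta b\rfloor}>C\varepsilon$. Since $G_t$ is non-decreasing, (b) holds with $C'=\ln\ln(6C)+2$. ∎
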